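\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Efficiency in Twin Studies with Interference: \\ the Role of Dependent Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Main effects and spillover effects in twin pairs can be estimated by augmented inverse probability weighting when there is no unmeasured confounding. Smith, Ogburn, McGue, Basu and Scharfstein (2020) state that two such estimators are semi-parametric efficient, one in a nonparametric model and one in a restricted model. Assuming positivity and finite variances, we give a short proof of the first claim, and of the second claim at distributions where the twins' outcomes are independent given exposures and covariates. The second claim is false in general, as we show with an example in which all variables are binary. We therefore (1) give a necessary and sufficient condition for it to hold; and (2) obtain the efficient influence function in the restricted model, for arbitrary dependence between the outcomes, as a limit of alternating projections.
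\end{abstract}

\noindent \textbf{Keywords:} Double robustness; Efficient influence function; Spillover effect

\section{Introduction}

Twins influence one another, and so the exposure of one twin may change the outcome of the other. Smith et al.\ \cite{Smith} study this form of \emph{interference} in two models with no unmeasured confounding. Model 1 is nonparametric. In Model 2, a twin's individual covariates affect neither the exposure nor the outcome of the co-twin, and the two exposures are independent given covariates. Their main result (Section 4.1 of \cite{Smith}) is that explicit functions $\varphi_1$ and $\varphi_2$ are the efficient influence functions of a mean potential outcome in Models 1 and 2. Their derivation uses full-data tangent spaces, seven conditional independence lemmas, a composition assumption, adjoint operators, and several projections.

In this paper we replace that derivation by two observations. First, the identity which expresses double robustness, applied once under each of two distributions, shows that $\varphi_k$ is an influence function. Second, an influence function is efficient if it is a sum of limits of scores, and the terms of $\varphi_k$ can be recognized as such by inspection. Under positivity and finite variances, this proves the result for Model 1 at every distribution. It proves the result for Model 2 at every distribution where the outcomes are independent given exposures and covariates (Theorem \ref{thm1}).

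Smith et al.\ state the Model 2 result without this last condition, and \emph{in that generality it is false}. There are distributions in Model 2 at which their Model 2 estimator has a larger asymptotic variance than their Model 1 estimator. We give the exact condition under which the result holds, so that it is proved here wherever it is true. We also identify the efficient influence function at the remaining distributions (Theorem \ref{thm2}).

In Section 2 we fix notation and review earlier work. In Section 3 we describe the models and derive the double robustness identity. In Section 4 we state the efficiency results, in Section 5 we give the counterexample, and we close with a discussion in Section 6. The complete proof of Theorem \ref{thm1} is in Appendix A. Appendix B is needed only for Theorem \ref{thm2}.

\section{Background}

\subsection{Notation and data structure}

We observe $n$ independent copies of $O=(C,X_1,X_2,A_1,A_2,Y_1,Y_2)$, with distribution $P$. Here $C$ is a vector of shared covariates, and Twin $j$ has individual covariates $X_j$, a binary exposure $A_j$, and a real outcome $Y_j$. We abbreviate
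\[ W=(C,X_1,X_2), \qquad Z=(A_1,A_2,W), \qquad V_j=(A_1,A_2,C,X_j). \]
The potential outcome of Twin $j$ under own exposure $a$ and co-twin exposure $b$ is $Y_j^{a,b}$, and it has finite mean $\beta_j^{a,b}$. Our target is any fixed linear combination
\[ \beta=\sum_{j,a,b} c_j^{a,b}\beta_j^{a,b}. \]
This covers the mean $\beta^{a,b}=\frac12(\beta_1^{a,b}+\beta_2^{a,b})$, the spillover effect $\beta^{0,0}-\beta^{0,1}$, and the main effect $\beta^{0,0}-\beta^{1,0}$.

\subsection{Influence functions}

A \emph{submodel} with \emph{score} $s$ is a family $\{P_t: 0\le t<\epsilon\}$ in the model, with $P_0=P$, such that:
\begin{itemize}
\item[(i)] $\int \big[ (\sqrt{dP_t}-\sqrt{dP})/t-\frac12 s\sqrt{dP} \big]^2\to0$ as $t\downarrow0$;
\item[(ii)] for $j=1,2$, the law of $(Y_j,Z)$ under $P_t$ has a density $L_{j,t}$ relative to its law under $P$, and $1/K\le L_{j,t}\le K$ for some constant $K$.
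\end{itemize}
Some condition like (ii) is needed to differentiate the mean of an unbounded variable; a weaker one is given in Appendix A.3. If $h$ is bounded with mean zero, the \emph{tilt} $dP_t=(1+th)\,dP$ satisfies (i) and (ii) with score $h$.

Property (i) passes to the law of any statistic, with the score replaced by its conditional mean given that statistic \cite[Lemma 25.34]{vdV}. Since $L_{j,t}-1=(\sqrt{L_{j,t}}-1)(\sqrt{L_{j,t}}+1)$, and the last factor is bounded and tends to 2 in probability,
\begin{equation}\label{marg}
(L_{j,t}-1)/t \ \longrightarrow \ E[s\mid Y_j,Z] \quad \mbox{in } L^2(P).
\end{equation}

An \emph{influence function} for $\beta$ is a mean-zero $\psi\in L^2(P)$ such that $\{\beta(P_t)-\beta(P)\}/t\to E[\psi s]$ for every submodel. The influence function of any regular and asymptotically linear (RAL) estimator has this property, and $E[\psi^2]$ is the asymptotic variance of that estimator \cite[Chapter 3]{Tsiatis}. The \emph{tangent space} $\mathcal T$ is the closed linear span of the scores. Two influence functions differ by a function orthogonal to $\mathcal T$. Hence, if an influence function $\varphi$ lies in $\mathcal T$, every influence function $\psi$ satisfies
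\[ E[\psi^2]=E[\varphi^2]+E[(\psi-\varphi)^2]. \]
Such a $\varphi$ is the unique influence function of least variance, and is called \emph{efficient}.

\subsection{Related work}

One line of research concerns nonparametric models. For a single exposure, the efficiency of augmented inverse probability weighting goes back to Robins et al.\ \cite{RRZ} and Hahn \cite{Hahn}. For groups with interference, see Liu et al.\ \cite{Liu} for doubly robust estimators, and Park and Kang \cite{ParkKang} and Qu et al.\ \cite{Qu} for efficiency. The principle that an estimating function insensitive to nuisance parameters yields an influence function is also well known; see \cite{Newey,vdLR}, and Chen et al.\ \cite{Chen} for a recent general treatment. In our setting it reduces to an exact identity, and no nuisance parameter has to be differentiated.

A second line concerns conditional independence models. The tangent space of a directed acyclic graph model is known \cite{RS}. Combining it with the classical derivative calculation is the shortest earlier route that we know to Theorem \ref{thm1}(c). We need only the easy inclusion in that description, which we prove by the usual tilts. For several overlapping constraints, Phung and Shpitser \cite{Phung}, following \cite{vdLR}, describe the tangent space as an intersection. Alternating projections were used for bivariate distributions with known marginals by Bickel et al.\ \cite{BRW}, and for independence constraints by Chang et al.\ \cite{Chang}. Theorem \ref{thm2} is a result of this type. We prove it directly, using a coupling to build submodels that satisfy both outcome constraints at once.

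Finally, the idea that one outcome's residual can improve estimation for a correlated outcome is that of seemingly unrelated regressions \cite{Zellner}; see \cite{ParkKang2} for clustered causal inference. To our knowledge, its consequence for the result of \cite{Smith} has not been noted.

\section{Identification of causal effects when interference is present}

\subsection{The two models}

Model 1 of \cite{Smith} consists of the following assumptions, for all $j,a,b$:
\begin{align*}
\textbf{A1}:&\ \ Y_j^{a,b}\indep (A_1,A_2)\mid W && \mbox{\emph{(exchangeability)}}\\
\textbf{A2}:&\ \ P(A_1=a,A_2=b\mid W)>0 && \mbox{\emph{(positivity)}}\\
\textbf{A3}:&\ \ Y_j=Y_j^{a,b} \mbox{ when } A_j=a,\ A_{3-j}=b. && \mbox{\emph{(consistency)}}
\end{align*}
Model 2 adds:
\begin{align*}
\textbf{A4}:&\ \ A_j\indep X_{3-j}\mid (C,X_j)\\
\textbf{A5}:&\ \ Y_j^{a,b}\indep X_{3-j}\mid (C,X_j)\\
\textbf{A6}:&\ \ A_1\indep A_2\mid W.
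\end{align*}
By \textbf{A1}--\textbf{A3}, the law of $Y_j^{a,b}$ given $W$ is the law of $Y_j$ given $W$, $A_j=a$, $A_{3-j}=b$. So \textbf{A4}--\textbf{A6} are equivalent to two restrictions on the observed data:
\begin{align*}
\textbf{D1}:&\ \ P(A_1=a,A_2=b\mid W)=P(A_1=a\mid C,X_1)\,P(A_2=b\mid C,X_2)\\
\textbf{D2}:&\ \ Y_j\indep X_{3-j}\mid V_j \quad \mbox{for } j=1,2.
\end{align*}
Conversely, every observed law with positivity arises under \textbf{A1}--\textbf{A3}. To see this, draw $W$, and then, independently given $W$, draw $(A_1,A_2)$ and the four pairs $(Y_1^{a,b},Y_2^{b,a})$. Each pair is drawn from the law of $(Y_1,Y_2)$ given $W$, $A_1=a$, $A_2=b$.

We may therefore work with the observed data alone. Apart from integrability, Model 1 imposes only positivity, and Model 2 imposes positivity, \textbf{D1} and \textbf{D2}. Neither model requires
\[ \textbf{D3}:\ \ Y_1\indep Y_2\mid Z. \]

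\subsection{A doubly robust identity}

Fix $j,a,b$. Let $S=W$ in Model 1 and $S=(C,X_j)$ in Model 2, and put
\[ I=\mathds{1}(A_j=a,A_{3-j}=b),\qquad \pi=P(I=1\mid S),\qquad \mu=E[Y_j\mid I=1,S]. \]
In both models $\mu=E[Y_j\mid I=1,W]$, by \textbf{D2} in the case of Model 2. Thus $\beta_j^{a,b}=E[\mu]$. In Model 2, averaging \textbf{D1} over $X_{3-j}$ gives
\begin{equation}\label{prod}
\pi=P(A_j=a\mid C,X_j)\,P(A_{3-j}=b\mid C,X_j).
\end{equation}
For functions $p>0$ and $u$ of $S$, define
\[ F(p,u)=\frac{I}{p}\,(Y_j-u)+u. \]
Its conditional mean given $S$ is $\pi(\mu-u)/p+u$. So whenever $F(p,u)$ is integrable,
\begin{equation}\label{dr}
E\big[F(p,u)\big]-\beta_j^{a,b}=E\Big[\Big(\frac{\pi}{p}-1\Big)(\mu-u)\Big].
\end{equation}
In particular, $F(p,u)$ has mean $\beta_j^{a,b}$ if either $p=\pi$ or $u=\mu$.

\section{Efficient estimation of causal effects when interference is present}

\subsection{Efficient influence functions}

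Restoring the indices, and using the choice of $S$ for Model $k$, set
\[ \varphi_k=\sum_{j,a,b}c_j^{a,b}\bigg\{\frac{I_j^{a,b}}{\pi_j^{a,b}}\big(Y_j-\mu_j^{a,b}\big)+\mu_j^{a,b}-\beta_j^{a,b}\bigg\}. \]
For $\beta=\beta^{a,b}$ these are, by (\ref{prod}), the functions $\varphi_1$ and $\varphi_2$ of \cite{Smith}. By \emph{finite variances} we mean that each term of this sum has finite variance under $P$. The outcomes need not be bounded, and the propensity scores need not be bounded away from zero. We write $\varphi_2=m+r_1+r_2$, where
\[ m=\sum_{j,a,b}c_j^{a,b}\big(\mu_j^{a,b}-\beta_j^{a,b}\big),\qquad r_j=\sum_{a,b}c_j^{a,b}\,\frac{I_j^{a,b}}{\pi_j^{a,b}}\big(Y_j-\mu_j^{a,b}\big). \]
Here $m$ is a mean-zero function of $W$, and $r_j$ is a function of $(Y_j,V_j)$ with $E[r_j\mid Z]=0$. All three are square integrable.

\begin{theorem}\label{thm1}
Let $P$ lie in Model $k$, with finite variances.
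\begin{itemize}
\item[(a)] $\varphi_k$ is an influence function for $\beta$ in Model $k$.
\item[(b)] If $k=1$, it is the efficient influence function in Model 1.
\item[(c)] If $k=2$ and $P$ satisfies \textbf{\emph{D3}}, it is the efficient influence function in Model 2.
\end{itemize}
\end{theorem}

To treat dependent outcomes, define for $f\in L^2(P)$
\[ \Pi_jf=\big\{E[f\mid Y_j,Z]-E[f\mid Z]\big\}-\big\{E[f\mid Y_j,V_j]-E[f\mid V_j]\big\}. \]

\begin{theorem}\label{thm2}
Let $P$ lie in Model 2, with finite variances. The efficient influence function for $\beta$ in Model 2 is the $L^2(P)$ limit
\[ \varphi^*=\lim_{N\to\infty}\big\{(1-\Pi_1)(1-\Pi_2)\big\}^N\varphi_2 . \]
It equals $\varphi_2$ if and only if
\begin{equation}\label{crit}
E[r_{3-j}\mid Y_j,Z] \mbox{ is almost surely a function of } (Y_j,V_j), \quad j=1,2.
\end{equation}
\end{theorem}

Proofs are given in Appendices A and B. Under \textbf{D3} the conditional means in (\ref{crit}) vanish. Otherwise, the outcome of Twin $j$ may predict the co-twin's residual. That residual is weighted by a function of $X_{3-j}$, and so (\ref{crit}) can fail.

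\subsection{Estimators and double robustness}

The estimators of \cite{Smith} replace each $\beta_j^{a,b}$ by $\mathbb P_n\hat F$. Here $\mathbb P_n$ denotes the sample mean, and $\hat F=F(\hat\pi,\hat\mu)$ uses fitted models. In Model 2, $\hat\pi$ is a product of two fits, as in (\ref{prod}).

Suppose that $\mathbb P_n|\hat F-F(p,u)|\to0$ in probability, for some fixed $p,u$ with $F(p,u)$ integrable. By the law of large numbers and (\ref{dr}), the estimator is consistent if $p=\pi$ or $u=\mu$. This is double robustness, for both models at once.

The same identity gives the limiting distribution. With $F_0=F(\pi,\mu)$,
\[ \mathbb P_n\hat F-\beta_j^{a,b}=(\mathbb P_n-P)F_0+(\mathbb P_n-P)(\hat F-F_0)+\int\Big(\frac{\pi}{\hat\pi}-1\Big)(\mu-\hat\mu)\,dP. \]
Suppose that $\|\hat F-F_0\|=o_p(1)$ and $\|\pi/\hat\pi-1\|\,\|\hat\mu-\mu\|=o_p(n^{-1/2})$, with norms in $L^2(P)$. The last term is then $o_p(n^{-1/2})$ by the Cauchy--Schwarz inequality. So is the middle term, by Chebyshev's inequality if the fits use independent data, or by \cite[Lemma 19.24]{vdV} if $\hat F$ lies in a fixed Donsker class. Under these conditions the Model $k$ estimator $\widehat\beta_k$ is asymptotically linear with influence function $\varphi_k$. Thus $\widehat\beta_1$ is efficient in Model 1, and $\widehat\beta_2$ is efficient in Model 2 exactly when (\ref{crit}) holds.

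\section{Example: dependent outcomes in Model 2}

Take no shared covariates, and let $X_1,X_2$ be independent Bernoulli$(1/2)$ variables. Given these, let $A_1,A_2$ be independent, with $A_j\sim\mbox{Bernoulli}(p_j)$ and $p_j=\frac14+\frac12X_j$. Independently of $Z$, let $Y_1,Y_2\in\{-1,1\}$ have joint probabilities $(1+\rho y_1y_2)/4$, where $|\rho|<1$. This distribution satisfies positivity, \textbf{D1} and \textbf{D2}, so it lies in Model 2.

For $\beta=\beta^{1,1}$, both outcome regressions are zero, and
\[ \varphi_1=\frac{A_1A_2(Y_1+Y_2)}{2p_1p_2},\qquad \varphi_2=A_1A_2\Big(\frac{Y_1}{p_1}+\frac{Y_2}{p_2}\Big). \]
Since $E[p_j]=1/2$ and $E[1/p_j]=8/3$,
\[ E[\varphi_1^2]=\tfrac{32}{9}(1+\rho),\qquad E[\varphi_2^2]=\tfrac83+2\rho,\qquad E[\varphi_1\varphi_2]=\tfrac83(1+\rho). \]
With saturated working models, $\widehat\beta_1$ and $\widehat\beta_2$ are smooth functions of the cell frequencies. By the delta method both are RAL in Model 2, so the following comparisons do not depend on our conventions about submodels.

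At $\rho=-3/4$ their asymptotic variances are $8/9$ and $7/6$, and the Model 1 estimator is the better one. More generally, $\widehat\beta_2+\lambda(\widehat\beta_1-\widehat\beta_2)$ is RAL in Model 2 for each fixed $\lambda$, with asymptotic variance
\[ E[\varphi_2^2]+\frac{4\rho}{3}\,\lambda+\frac{8+2\rho}{9}\,\lambda^2 . \]
The choice $\lambda=-3\rho/(4+\rho)$ gives $E[\varphi_2^2]-2\rho^2/(4+\rho)$. Therefore \emph{$\varphi_2$ is not efficient for any $\rho\ne0$}, whether positive or negative.

The same conclusion holds for the spillover effect $\beta^{0,0}-\beta^{0,1}$. On the event $A_1=A_2=0$ we have $E[r_1\mid Y_2,Z]=\rho Y_2/(1-p_1)$. This depends on $X_1$ when $\rho\neq0$, so (\ref{crit}) fails.

The example points to the gap in \cite{Smith}. Their Appendix B.2 derives $\varphi_2$ in an auxiliary Model 3 with conditionally independent outcomes. It then passes to Model 2 on the ground that the Model 3 tangent space is contained in the Model 2 tangent space. Tangent spaces are taken at the true distribution, however, so this step is available only when the true distribution lies in Model 3.

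\section{Discussion}

The efficiency result of \cite{Smith} has a short proof in Model 1, and in Model 2 with conditionally independent outcomes. With dependent outcomes, their Model 2 estimator remains doubly robust and asymptotically normal under the conditions of Section 4.2. What can fail is its optimality, and even its advantage over the Model 1 estimator. This matters for twins, whose outcomes are often correlated after adjustment for measured covariates.

Theorem \ref{thm2} gives the efficiency bound $E[(\varphi^*)^2]$ in Model 2. We have not constructed an estimator that attains it in general. Doing so would involve estimating the dependence between the two outcomes, and is a natural direction for further work.

\appendix

\section{Efficient influence functions: proof of Theorem \ref{thm1}}

\subsection{The influence function property}

By linearity it suffices to treat one parameter $\beta_j^{a,b}$. Take a submodel with score $s$, and put $\pi_t=P_t(I=1\mid S)$ and $F_t=F(\pi_t,\mu)$. This function has the correct propensity score under $P_t$ and the correct regression under $P$. Applying (\ref{dr}) under each distribution gives
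\begin{equation}\label{exact}
\frac{\beta_j^{a,b}(P_t)-\beta_j^{a,b}(P)}{t}=\frac1t\int F_t\,d(P_t-P)=E\Big[F_t\,\frac{L_{j,t}-1}{t}\Big].
\end{equation}
The ratio $\pi/\pi_t=E[L_{j,t}\mid S]\,/\,E[L_{j,t}\mid I=1,S]$ is at most $K^2$ and tends to 1 in probability. So $F_t\to F_0$ in $L^2(P)$, by dominated convergence. By (\ref{marg}), the right side of (\ref{exact}) tends to $E[F_0s]=E[(F_0-\beta_j^{a,b})s]$. This proves (a).

\subsection{Efficiency}

It remains to show that $\varphi_k\in\mathcal T$. In Model 1, every bounded mean-zero function is the score of its tilt. Such functions approximate $\varphi_1$ in $L^2(P)$, which proves (b).

In Model 2, conditions \textbf{D2} and \textbf{D3} say that
\[ dP(o)=dP(w)\ dP(a_1,a_2\mid w)\ dP(y_1\mid v_1)\ dP(y_2\mid v_2). \]
Tilt by a bounded $h(W)$ with mean zero, or by a bounded $h(Y_j,V_j)$ with mean zero given $V_j$. This changes only the first factor, or only the factor $dP(y_j\mid v_j)$. Hence positivity and \textbf{D1}--\textbf{D3} still hold, and $h$ is a score. By truncating and recentering, $m$ is an $L^2(P)$ limit of functions of the first kind, and $r_j$ is a limit of functions of the second kind. Thus $\varphi_2=m+r_1+r_2\in\mathcal T$, which proves (c). \hfill$\square$

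\subsection{Remarks on the proof}

The tilts used for (c) preserve \textbf{D3}. So $\varphi_2$ is also efficient when \textbf{D3} is imposed as part of the model, as it is in Model 3 of \cite{Smith}.

Theorem \ref{thm1} remains true if (ii) is weakened to the requirement that $F_t\to F_0$ in $L^2(P)$ and $\sup_t\int F_t^2\,dP_t<\infty$. Admitting more submodels can only enlarge $\mathcal T$, so only the limit in (\ref{exact}) needs checking. The middle expression there is the inner product of $F_t(\sqrt{dP_t}+\sqrt{dP})$, which is bounded in $L^2$, with $(\sqrt{dP_t}-\sqrt{dP})/t$. By (i) it equals
\[ E[F_ts]+\frac12\int F_t\,s\,\sqrt{dP}\,\big(\sqrt{dP_t}-\sqrt{dP}\big)+o(1). \]
The integral tends to zero for bounded $s$ by the Cauchy--Schwarz inequality, and then for all $s\in L^2(P)$ by approximation.

\section{Dependent outcomes: proof of Theorem \ref{thm2}}

The first term in braces in the definition of $\Pi_j$ is the orthogonal projection onto the functions of $(Y_j,Z)$ with mean zero given $Z$. The second is the projection onto the functions of $(Y_j,V_j)$ with mean zero given $V_j$. By \textbf{D2}, the second space is contained in the first, and so $\Pi_j$ is an orthogonal projection. The closed subspace $\mathcal K=\ker\Pi_1\cap\ker\Pi_2$ consists of those $f\in L^2(P)$ for which
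\[ E[f\mid Y_j,Z]-E[f\mid Z] \mbox{ is a function of } (Y_j,V_j), \quad j=1,2. \]
In particular, $\mathcal K$ contains every square integrable function of $Z$.

\subsection{Every score lies in $\mathcal K$}

Along a submodel, the law of $Y_j$ given $Z$ has density $\ell_t=L_{j,t}/E[L_{j,t}\mid Z]$ relative to the same conditional law under $P$. Both $P_t$ and $P$ satisfy \textbf{D2}, so $\ell_t$ is a function of $(Y_j,V_j)$. By (\ref{marg}) and (ii),
\[ (\ell_t-1)/t\ \longrightarrow\ E[s\mid Y_j,Z]-E[s\mid Z] \quad \mbox{in } L^2(P). \]
The limit is therefore also a function of $(Y_j,V_j)$. Hence $\mathcal T\subseteq\mathcal K$.

\subsection{Every $s\in\mathcal K$ with $E[s\mid Z]=0$ is a score}

If $s$ is bounded, its tilt stays in Model 2. In general we truncate $s$, and then repair the two conditional marginals.

For $f\in L^2(P)$ with $E[f\mid Z]=0$, let $f^t$ be $f\,\mathds{1}\{|f|\le1/(4t)\}$ minus its conditional mean given $Z$. Then $|tf^t|\le1/2$, $f^t\to f$ in $L^2(P)$, and
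\begin{equation}\label{trunc}
E|f^t-f|\ \le\ 8t\,E\big[f^2\,\mathds{1}\{|f|>1/(4t)\}\big]=o(t).
\end{equation}
The family $dQ_t=(1+ts^t)\,dP$ leaves the law of $Z$ unchanged. It satisfies (i) with score $s$, because $(\sqrt{1+ts^t}-1)/t=s^t/(1+\sqrt{1+ts^t})\to s/2$ in $L^2(P)$.

Below, densities are taken relative to the law of $Y_j$ given $Z$ under $P$. Under $Q_t$, the conditional density of $Y_j$ is $q_j=1+tE[s^t\mid Y_j,Z]$. Let $g_j=E[s\mid Y_j,Z]$, which is a function of $(Y_j,V_j)$ because $s\in\mathcal K$. By \textbf{D2}, the conditional density $q_j'=1+tg_j^t$ is also a function of $(Y_j,V_j)$. By (\ref{trunc}),
\[ E|q_j-q_j'|\ \le\ t\,E|s^t-s|+t\,E|g_j-g_j^t|=o(t^2). \]

We now use the standard maximal coupling. Draw $O$ from $Q_t$. For each $j$, keep $Y_j$ with probability $\min(1,q_j'/q_j)$, and otherwise redraw it from the conditional density proportional to $(q_j'-q_j)_+$. Call the resulting distribution $P_t$. Under $P_t$, the law of $Z$ is unchanged, and $Y_j$ has conditional density
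\[ \min(q_j,q_j')+(q_j'-q_j)_+=q_j'\in[\tfrac12,\tfrac32]. \]
So $P_t$ lies in Model 2 and satisfies (ii). A redraw occurs with probability $o(t^2)$, and therefore
\[ \int\big(\sqrt{dP_t}-\sqrt{dQ_t}\big)^2\ \le\ \int|dP_t-dQ_t|=o(t^2). \]
Thus $P_t$ also satisfies (i) with score $s$.

\subsection{The efficient influence function in Model 2}

Von Neumann's theorem \cite{vN} states that, for orthogonal projections $R_1,R_2$ on a Hilbert space, $(R_1R_2)^Nf$ converges to the projection of $f$ onto the intersection of their ranges. So $\varphi^*$ exists, and is the projection of $\varphi_2$ onto $\mathcal K$.

Since $\mathcal K$ contains the functions of $Z$, we have $E[\varphi^*\mid Z]=E[\varphi_2\mid Z]=m$. By Appendix B.1, $\varphi_2-\varphi^*$ is orthogonal to every score, so $\varphi^*$ is an influence function by Theorem \ref{thm1}(a). By Appendix B.2, $\varphi^*-m$ is a score. Also $m\in\mathcal T$, because tilting by a bounded function of $W$ preserves \textbf{D1} and \textbf{D2}. Hence $\varphi^*\in\mathcal T$, and $\varphi^*$ is efficient.

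Finally, $\varphi^*=\varphi_2$ if and only if $\varphi_2\in\mathcal K$. We have
\[ E[\varphi_2\mid Y_j,Z]-E[\varphi_2\mid Z]=r_j+E[r_{3-j}\mid Y_j,Z], \]
and $r_j$ is a function of $(Y_j,V_j)$. So $\varphi_2\in\mathcal K$ if and only if (\ref{crit}) holds. \hfill$\square$

\end{document}
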